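\documentclass[a4paper,11pt]{article}
\usepackage[hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Blg}{\mathsf{B}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\OI}{\mathsf{OI}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\alph*)}
\setlist[itemize]{label=--}

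\begin{document}

\begin{center}
{\Large\textbf{Local Approximation on Expanders:\\[0.5ex] When Order Replaces Randomness}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
G\"o\"os, Hirvonen, and Suomela proved that on lift-closed families of bounded-degree graphs, unique identifiers do not help local (constant-time) algorithms to approximate the classical packing and covering problems. Their proof passes to a specially designed lift with an almost homogeneous linear order. We ask what happens on a \emph{typical} lift, and find that the conclusion is reversed.

Fix $d\ge3$. On $d$-regular Ramanujan graphs, and with high probability on random $d$-regular graphs and on random lifts of a connected $d$-regular graph, every randomised local algorithm can be simulated by a deterministic local algorithm, at a loss of $\epsilon n$ in the size of the solution. The simulation works for every assignment of identifiers, and it only needs to compare them.

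For two problems we determine exactly how much expansion is needed. On $d$-regular graphs with second eigenvalue at most $\lambda$, maximum matching has a deterministic local approximation scheme if and only if $\lambda\le2\sqrt{d-1}$. For $d\ge4$, maximum independent set has a deterministic local constant-factor approximation if and only if $\lambda<2+2\sqrt{d-3}$.

The starting point is that expanders have no homogeneous orders: in any linear order on a large $d$-regular graph with a fixed spectral gap, at most an $\exp(-\Omega(\sqrt r))$ fraction of the nodes have pairwise isomorphic radius-$r$ neighbourhoods.

\section{Introduction}

A \emph{local algorithm} is a distributed algorithm whose number of communication rounds does not depend on the number $n$ of nodes. We compare randomised local algorithms with deterministic local algorithms in the three models of G\"o\"os, Hirvonen, and Suomela~\cite{ghs}.
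\begin{itemize}[leftmargin=4em]
\item[($\ID$)] The nodes have distinct $O(\log n)$-bit identifiers, chosen by an adversary.
\item[($\OI$)] The algorithm may use only the relative order of the identifiers.
\item[($\PO$)] The nodes are anonymous, and only a port numbering and an orientation of the edges are available.
\end{itemize}

\subsection{Local Approximation}

On bounded-degree graphs, randomised local algorithms find independent sets of linear expected size, and matchings of almost maximum expected size~\cite{no}. Deterministic local algorithms do much worse.
\begin{enumerate}[label=(\roman*)]
\item Neither problem has a local constant-factor approximation in $\ID$, even on cycles~\cite{chw,lw}. The same holds for maximum cut on regular graphs of any even degree~\cite{be}.
\item On directed cycles, the difference between deterministic and randomised local approximation has recently been classified for all local optimisation problems~\cite{bkmss}.
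\item On every bounded-degree family that is closed under lifts, the models $\ID$, $\OI$, and $\PO$ achieve the same local approximation ratios for all \emph{simple $\PO$-checkable} problems~\cite{ghs}. These include matchings, independent sets, and edge dominating sets.
\end{enumerate}
Identifiers are known to help when the outputs may be arbitrarily long~\cite{hhrs}, and in certain decision problems~\cite{fgks}. In both cases it is their numerical values that are used.

\subsection{Typical Lifts}

The reason behind (iii) is that every graph has a lift with a linear order that tells almost all nodes nothing new. This lift is built from a \emph{homogeneous graph} of large girth, that is, from an ordered graph in which almost all radius-$r$ neighbourhoods are isomorphic.

A random lift is locally tree-like too, so that from most nodes it looks just like the lift of~\cite{ghs}. This suggests a question.
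\begin{quote}
\emph{If the lift is drawn at random, and an adversary then inspects it and chooses the order, how useless can the order be?}
\end{quote}
We show that for regular graphs of degree at least $3$, every order is essentially as useful as independent random bits.

\subsection{Main Result}

Throughout, $d\ge3$ is a constant, and input graphs are finite, simple, and $d$-regular. We write $d=\lambda_1\ge\lambda_2\ge\dotsb$ for the adjacency eigenvalues. Let $\Rf(k,\gamma,\delta)$ be the family of input graphs that have $\lambda_2\le d-\gamma$ and at most $k$ eigenvalues larger than $2\sqrt{d-1}+\delta$. We assume nothing about the negative eigenvalues or the girth.

\begin{thm}[Main Theorem]\label{thm:main}
Fix $d\ge3$, $k\ge1$, $\gamma>0$, and $T\ge1$. For every $0<\epsilon<1/2$ there is a $\delta>0$ with the following property. Let $\Alg$ be a $T$-round randomised algorithm that outputs a set of nodes or a set of edges. Then there is a deterministic algorithm $\Blg$ with running time $O(\epsilon^{-2}\log^2(1/\epsilon))$ such that for every $\Gr\in\Rf(k,\gamma,\delta)$ and every assignment of identifiers,
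\begin{enumerate}
\item $\Blg(\Gr)$ is one of the possible outputs of $\Alg$, and
\item $|\Blg(\Gr)|\ge\Exp|\Alg(\Gr)|-\epsilon n$.
\end{enumerate}
In place of (b) we may require $|\Blg(\Gr)|\le\Exp|\Alg(\Gr)|+\epsilon n$. If $\Alg$ is anonymous or order-invariant, then $\Blg$ is an $\OI$-algorithm.
\end{thm}

By (a), if $\Alg$ always produces a feasible solution, then so does $\Blg$. With $k$ and $\gamma$ independent of $\delta$, the family $\Rf(k,\gamma,\delta)$ contains the following graphs for every $\delta>0$:
\begin{itemize}
\item all graphs with $\lambda_2\le2\sqrt{d-1}$, and in particular all Ramanujan graphs;
\item a random $d$-regular graph, with probability tending to $1$~\cite{friedman};
\item a random $N$-lift of a fixed connected $d$-regular graph $\Gr_0$, with probability tending to $1$ as $N\to\infty$. Here we take $k=|V(\Gr_0)|$, since the eigenvalues not inherited from $\Gr_0$ are at most $2\sqrt{d-1}+o(1)$~\cite{bc}.
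\end{itemize}

In contrast, a $\PO$-algorithm behaves in the same way on all lifts of a graph. For example, for even $d\ge4$ there is a connected $d$-regular graph $\Gr_0$ on which the best local $\PO$-approximation of a minimum edge dominating set has ratio $4-2/d$~\cite{eds}. On the worst lifts of $\Gr_0$ this is also the best ratio in $\ID$~\cite{ghs}. On a random lift, an $\OI$-algorithm achieves $2+\epsilon$ for every order; see Remark~\ref{rem:eds}.

\subsection{An Application: Two Sharp Thresholds}

Let $\Ff(\lambda)$ be the family of input graphs with $\lambda_2\le\lambda$. Define
\[
\lambda^*=2+2\sqrt{d-3}\ \text{ if } d\ge4, \qquad \lambda^*=3\ \text{ if } d=3.
\]

\begin{thm}\label{thm:thresholds}
Let $d\ge3$.
\begin{enumerate}
\item Maximum matching has a deterministic local $\alpha$-approximation on $\Ff(\lambda)$ for every $\alpha>1$ if and only if $\lambda\le2\sqrt{d-1}$.
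\item Maximum independent set has a deterministic local $\alpha$-approximation on $\Ff(\lambda)$ for some constant $\alpha$ if and only if $\lambda<\lambda^*$.
\end{enumerate}
The algorithms are $\OI$-algorithms. The lower bounds hold in $\ID$, even if the girth is promised to exceed any given constant.
\end{thm}

For instance, on $12$-regular graphs the promise $\lambda_2\le7.99$ suffices for finding an independent set of linear size in constant time, and the promise $\lambda_2\le8$ does not. Part (a) also shows that the number $2\sqrt{d-1}$ in Theorem~\ref{thm:main} cannot be replaced by any larger constant.

\subsection{Overview}

The \emph{type} of a node is the isomorphism class of its ordered neighbourhood. The proofs have the following structure.
\begin{enumerate}
\item Section~\ref{ssec:rare}: In an expander every type is rare. Indeed, the nodes of a common type can be arranged in increasing chains. Expansion forces many chains to cross the median, and each chain has to end at a node that looks different.
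\item Section~\ref{ssec:twins}: If the expansion is nearly optimal, few nodes have a nearby node of the same type. Otherwise the type seen at the end of a non-backtracking random walk would have less entropy than the spectrum allows.
\item Section~\ref{sec:main}: The types thus give a distance colouring of almost all nodes with a constant number of colours. This is enough for the method of conditional expectations.
\item Section~\ref{sec:thresholds}: Adjacent nodes of the same type act as a loop in the graph of types. A loop at every node leaves degree $d-2$ for the other edges, and $\lambda^*$ is the spectral radius of the $(d-2)$-regular tree with a loop at every node.
\item Section~\ref{sec:lifts}: For the lower bounds we twist the homogeneous graphs of~\cite{ghs} by random permutations. The resulting lifts are homogeneous along the loops of a base graph, and they expand along its other edges.
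\end{enumerate}

\subsection{Discussion}

We are not aware of earlier work that relates the spectrum of a network to the symmetry-breaking power of worst-case identifiers in constant time. Several ingredients do have predecessors. Ab\'ert, Glasner, and Vir\'ag~\cite{agv} proved that large Ramanujan graphs have few short cycles, and Lyons and Peres~\cite{lp} studied this phenomenon through non-backtracking walks. Step (b) is an analogue of their results for the graph of types. The halving argument in step (a) is similar to the one used by Hendrickx~\cite{hendrickx} for views in anonymous networks. Step (c) is the derandomisation technique of Ghaffari, Harris, and Kuhn~\cite{ghk}, and the Ramsey argument in step (e) goes back to Naor and Stockmeyer~\cite{ns}.

We treat only regular graphs, and we make no claim that the running time in Theorem~\ref{thm:main} is optimal as a function of $\epsilon$.

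\section{Models and Notation}

\subsection{Algorithms}

Let $B(v,r)$ be the set of nodes within distance $r$ of $v$. In an $r$-round algorithm, the output of $v$ is a function of the input restricted to $B(v,r)$. The output is a bit if the solution is a set of nodes, and a subset of the incident edges if the solution is a set of edges. In the latter case the two ends of each edge must agree.

As in~\cite{ghs}, identifiers come from $\{1,\dotsc,s(n)\}$, where $s(n)=\omega(n)$ is polynomially bounded. In a \emph{randomised} algorithm each node also has an independent uniformly random \emph{seed} from a finite set. Our lower bounds allow the algorithm to know $n$ and to use a port numbering and an orientation. Our algorithms need none of these, unless the algorithm being simulated does.

\subsection{Types}

Let $(\Gr,<)$ be an input graph with a linear order on its nodes. The \emph{$r$-type} $\tau_r(v)$ is the isomorphism class of the ordered graph induced by $B(v,r)$, rooted at $v$. An \emph{$r$-class} is the set of all nodes of a given $r$-type. The \emph{density} of a set $X$ of nodes is $\mu(X)=|X|/n$. In the terminology of~\cite{ghs}, the graph is \emph{$(\alpha,r)$-homogeneous} if some $r$-class has density at least $\alpha$.

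\begin{lemma}\label{lem:types}
Let $v\ne v'$ have the same $r$-type, and let $\varphi\colon B(v,r)\to B(v',r)$ be the isomorphism. Let $s<r$.
\begin{enumerate}
\item If $u\in B(v,s)$, then $\tau_{r-s}(\varphi(u))=\tau_{r-s}(u)$.
\item If $u\in B(v,s)$, then $\varphi(u)\ne u$.
\item If $\dist(v,v')=s$, then there is a node $v''\ne v'$ with $\dist(v,v'')=s$ and $\tau_{r-s}(v'')=\tau_{r-s}(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\varphi$ preserves the distance from the root. Hence it maps $B(u,r-s)$ isomorphically onto $B(\varphi(u),r-s)$, which gives (a).

If $\varphi(u)=u$, then $\varphi$ restricts to an order-preserving permutation of the finite set $B(u,1)$, so it fixes all neighbours of $u$. Repeating this along a shortest path from $u$ to $v$ gives $v'=\varphi(v)=v$. This proves (b).

For (c), let $v''=\varphi^{-1}(v)$ and apply (a) to $\varphi^{-1}$. Since $\varphi$ preserves the order, $v''<v$ holds if and only if $v<v'$. Thus $v$ lies strictly between $v''$ and $v'$.
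\end{proof}

\subsection{A Spectral Estimate}

Let $A$ be the adjacency matrix of $\Gr$, and let $q=d-1$. Unless stated otherwise, we use the inner product $\ip fg=\frac1n\sum_v f(v)g(v)$.

\begin{lemma}\label{lem:collision}
Partition the nodes into sets $W$ of density at most $\alpha$. Let $p$ be a real polynomial and let $M,\eta\ge0$. Suppose that $p(\lambda_i)\le M$ for all $i$, and that $p(\lambda_i)\le\eta$ for all but at most $k$ indices $i$. Then
\[
\sum_W\ip{\one_W}{p(A)\one_W}\le\eta+kM\alpha.
\]
\end{lemma}
\begin{proof}
Let $(\psi_i)$ be an orthonormal eigenbasis. The left-hand side is $\sum_i c_i\,p(\lambda_i)$, where $c_i=\sum_W\ip{\psi_i}{\one_W}^2$. We have $\sum_ic_i=\sum_W\mu(W)=1$, and by Cauchy--Schwarz, $c_i\le\sum_W\mu(W)\|\psi_i\one_W\|^2\le\alpha$.
\end{proof}

\section{Order Homogeneity in Expanders}

This section contains the two facts about linear orders on which our algorithms rest.

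\subsection{All Types Are Rare}\label{ssec:rare}

\begin{thm}\label{thm:rare}
For $0<\gamma\le 2d$ and $0<\alpha<1$ there is a positive integer
\[
r_0(\alpha)=O\bigl((d/\gamma)\log^2(2/\alpha)\bigr)
\]
with the following property. In every ordered $d$-regular graph with $\lambda_2\le d-\gamma$, either all $r_0(\alpha)$-classes are singletons, or all of them have density at most $\alpha$.
\end{thm}
\begin{proof}
Let $P=(I+A/d)/2$ be the lazy random walk. Its eigenvalues other than the first lie in $[0,1-\gamma/(2d)]$. Set
\[
s=\bigl\lceil(2d/\gamma)\ln(5/\alpha^2)\bigr\rceil,\qquad
r_0=1+2s\lceil\log_2(1/\alpha)\rceil.
\]
Then $(1-\gamma/(2d))^s\le\alpha^2/5$, so all sets $X$ and $Y$ satisfy the mixing inequality
\begin{equation}\label{eq:mixing}
\ip{\one_X}{P^s\one_Y}\ge\beta\,(\beta-\alpha^2/5),\qquad\text{where }\beta=\sqrt{\mu(X)\mu(Y)}.
\end{equation}

It suffices to show that every $r_0$-class with at least two nodes has density at most $\alpha$; if such a class exists, the singletons are smaller still. Suppose that $U_{r_0}$ is a counterexample, and for $r\le r_0$ let $U_r$ be the $r$-class that contains it. We will show that
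\begin{equation}\label{eq:halving}
|U_{r+2s}|\le|U_r|/2\qquad\text{for }1\le r\le r_0-2s.
\end{equation}
Iterating gives $\mu(U_{r_0})\le\alpha$, a contradiction.

Let $f_i(v)$ be the $i$th smallest node of $B(v,s)$. By Lemma~\ref{lem:types}(a) and (b), for every $j\ge1$,
\begin{equation}\label{eq:inject}
\text{$f_i$ maps each $(j+s)$-class injectively into a single $j$-class,}
\end{equation}
whenever it is defined on that class. Fix $r$, and write $U=U_{r+s}$ and $Z=U_r\smallsetminus U$.

\emph{The set $Z$ is large.} Let $X$ consist of the $\lfloor|U|/2\rfloor$ smallest nodes of $U$, and let $Y=U\smallsetminus X$. As $|U|\ge2$, we have $\sqrt{\mu(X)\mu(Y)}\ge\sqrt2\,\alpha/3$, and \eqref{eq:mixing} gives $\ip{\one_X}{P^s\one_Y}\ge\alpha^2/10$. The probability $p_i=P^s(v,f_i(v))$ is the same for all $v\in U$, and $\sum_ip_i=1$. Therefore
\[
\alpha^2/10\le\ip{\one_X}{P^s\one_Y}=\sum_ip_i\,\mu(X_i),\qquad X_i=\{v\in X:f_i(v)\in Y\}.
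\]
Choose $i$ with $\mu(X_i)\ge\alpha^2/10$, and let $f=f_i$. Since $X_i$ is non-empty and all nodes of $U$ have the same type, $f$ maps $U$ injectively into $U_r$, and $f(v)>v$ for all $v\in U$.

Starting from $v\in X_i$, apply $f$ until the result leaves $U$. This has to happen, as the sequence is increasing, and the last node lies in $Z$. Suppose that two starting points lead to the same last node. By injectivity, one of them, say $v'$, occurs in the sequence of the other, say $v$. If $v'\ne v$, then $v'\ge f(v)\in Y$, which is impossible for $v'\in X$. Hence $\mu(Z)\ge\mu(X_i)\ge\alpha^2/10$.

\emph{The set $Z$ is at least as large as $U_{r+2s}$.} We have $\mu(U_{r+2s})\mu(Z)\ge\alpha^3/10>(\alpha^2/5)^2$. By \eqref{eq:mixing}, some $u\in U_{r+2s}$ is within distance $s$ of $Z$, so $f_j(u)\in Z$ for some $j$. The set $Z$ is a union of $(r+s)$-classes. By \eqref{eq:inject}, $f_j$ maps all of $U_{r+2s}$ injectively into $Z$. Since $U_{r+2s}$ and $Z$ are disjoint subsets of $U_r$, we obtain \eqref{eq:halving}.
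\end{proof}

\subsection{Twins Are Rare}\label{ssec:twins}

A rare type may still be repeated within a short distance. We now show that near-optimal expansion prevents this almost everywhere.

\begin{definition}
An \emph{$(R,\ell)$-twin} of $v$ is a node $v'\in B(v,\ell)$ with $v'\ne v$ and $\tau_R(v')=\tau_R(v)$.
\end{definition}

\begin{thm}\label{thm:twins}
Fix $d\ge3$, $k\ge1$, $\gamma>0$, and $\ell\ge1$. For every $0<\epsilon<1/2$ there are $\delta>0$ and $R=O(\epsilon^{-2}\log^2(1/\epsilon))$ such that in every linear order on every $\Gr\in\Rf(k,\gamma,\delta)$, at most $\epsilon n$ nodes have an $(R,\ell)$-twin.
\end{thm}
\begin{proof}
Let $m=\ell+1$, and let $t$ be a positive multiple of $m$. Set $\alpha=q^{-t}/k$, $r_0=r_0(\alpha)$, and $R=r_0+t$. Let $\xi$ be the density of the nodes that have an $(R,\ell)$-twin. We prove that
\begin{equation}\label{eq:twinbound}
\xi\le d\,m\,q^m\Bigl(2\sqrt\delta+\frac{\ln(2d^2(t+1)^2)}{t}\Bigr).
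\end{equation}
The theorem follows by taking $\delta=\Theta(\epsilon^2)$ and $t=\Theta(\epsilon^{-1}\log(1/\epsilon))$, since $R=O(t^2)$. If all $r_0$-classes are singletons, then $\xi=0$. By Theorem~\ref{thm:rare} we may therefore assume that they all have density at most $\alpha$.

\paragraph{Arcs.}
An \emph{arc} is an ordered pair $(x,y)$ of adjacent nodes. Its \emph{$r$-type} consists of $\tau_r(x)$ and the rank of $y$ among the neighbours of $x$. The arc has $q$ \emph{successors} $(y,z)$ with $z\ne x$, which we number according to the order of $z$. A word $c\in\{1,\dotsc,q\}^j$ then describes a non-backtracking walk from an arc $e$ to an arc $e\cdot c$. By Lemma~\ref{lem:types}(a), for $r\ge1$,
\begin{equation}\label{eq:arcs}
\text{the $(r+j)$-type of $e$ and the word $c$ determine the $r$-type of $e\cdot c$.}
\end{equation}

Call $e$ \emph{folded} if there are two different words $c,c'$ of length $m$ such that $e\cdot c$ and $e\cdot c'$ have the same $(R-\ell)$-type. We claim that every node $v$ with a twin is the head of a folded arc.

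Let $v'$ be a twin at distance $j\le\ell$, and let $v''$ be given by Lemma~\ref{lem:types}(c). Take shortest paths from $v$ to $v'$ and from $v$ to $v''$. Since $d\ge3$, some neighbour $u$ of $v$ lies on neither path. For the same reason there is a rank $i$ such that both paths can be continued, without backtracking, to the $i$th neighbour of their last node. We obtain two different non-backtracking walks of $j+1$ steps from the arc $(u,v)$, and their last arcs have the same $(R-j)$-type. Extend both by the same word of length $\ell-j$. By \eqref{eq:arcs}, the arc $(u,v)$ is folded. Hence at least a $\xi/d$ fraction of all arcs are folded.

\paragraph{Upper Bound on Entropy.}
Let $e_0$ be a uniformly random arc, and let $e_{i+1}$ be a uniformly random successor of $e_i$. Each $e_i$ is uniformly distributed. For $0\le j\le t/m$, let $Y_j$ be the $(R-jm)$-type of $e_{jm}$. We write $\Ent$ for Shannon entropy with natural logarithms.

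By \eqref{eq:arcs}, the distribution of $Y_{j+1}$ given $e_{jm}$ depends only on $Y_j$. It is the image of the uniform distribution on $q^m$ words. If $e_{jm}$ is folded, two of the words have the same image, which lowers the entropy by at least $2q^{-m}\ln2\ge q^{-m}$. Thus
\[
\Ent(Y_{j+1}\mid Y_j)=\Ent(Y_{j+1}\mid e_{jm})\le m\ln q-\xi q^{-m}/d.
\]
Let $x_i$ be the tail of $e_i$, and let $C$ be the $r_0$-class of $x_t$. Then $C$ is a function of $Y_{t/m}$, and $Y_0$ is a function of $e_0$. The chain rule gives
\begin{equation}\label{eq:upper}
\Ent(C\mid x_0)\le\Ent(e_0\mid x_0)+\Ent(Y_{t/m}\mid Y_0)\le\ln d+t\ln q-\frac{t\,\xi}{d\,m\,q^m}.
\end{equation}

\paragraph{Lower Bound on Entropy.}
Let $Q$ be the transition matrix from $x_0$ to $x_t$. It is symmetric and stochastic. With $W$ ranging over the $r_0$-classes, Jensen's inequality gives
\[
\Ent(C\mid x_0)=\Exp\bigl[-\ln\,(Q\one_C)(x_0)\bigr]\ge-\ln\sum_W\ip{\one_W}{Q^2\one_W}.
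\]
The standard formula for non-backtracking walks (see, e.g.,~\cite{lps}) states that $Q=g(A)$, where
\[
g(x)=\frac{q^{-t/2}}{d}\Bigl(q\,\mathrm U_t\bigl(\tfrac{x}{2\sqrt q}\bigr)-\mathrm U_{t-2}\bigl(\tfrac{x}{2\sqrt q}\bigr)\Bigr)
\]
and $\mathrm U_j$ is the Chebyshev polynomial of the second kind. We have $|\mathrm U_j(y)|\le(j+1)e^{j\theta}$ for $|y|\le\cosh\theta$, and $2\sqrt q\cosh\sqrt\delta\ge2\sqrt q+\delta$. Hence
\[
g(x)^2\le(t+1)^2e^{2t\sqrt\delta}q^{-t}\qquad\text{for }|x|\le2\sqrt q+\delta.
\]
Moreover $g(\lambda_i)^2\le1$ for all $i$, because $Q$ is stochastic.

To dispose of the negative eigenvalues, let $p(x)=g(x)^2\bigl(1+x/(2\sqrt q)\bigr)$. Then $p(A)\ge Q^2$ entrywise, $p(x)\le0$ for $x\le-2\sqrt q$, and $p(x)\le d\,g(x)^2$ for $x\le d$. By Lemma~\ref{lem:collision},
\[
\sum_W\ip{\one_W}{Q^2\one_W}\le d(t+1)^2e^{2t\sqrt\delta}q^{-t}+kd\alpha\le2d(t+1)^2e^{2t\sqrt\delta}q^{-t}.
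\]
Therefore $\Ent(C\mid x_0)\ge t\ln q-2t\sqrt\delta-\ln(2d(t+1)^2)$. Together with \eqref{eq:upper}, this proves \eqref{eq:twinbound}.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

Write $|\Alg(\Gr)|=\sum_vy_v$, where $y_v$ is the output bit of $v$, or half the number of edges selected by $v$. Then $0\le y_v\le d$, and $y_v$ is a function of the input and the seeds in $B(v,T)$. Algorithm $\Blg$ chooses all seeds deterministically and then runs $\Alg$. This guarantees property (a).

Apply Theorem~\ref{thm:twins} with $\ell=2T$ and with $\epsilon/d^{T+2}$ in place of $\epsilon$, to obtain $\delta$ and $R$. In $R+\ell$ rounds each node learns its $R$-type and whether it has an $(R,\ell)$-twin.

\paragraph{Nodes with a Twin.}
These nodes take the first possible seed. Each of them affects at most $d^{T+1}$ of the terms $y_v$. Hence the expectation of $\sum_vy_v$ over the remaining seeds differs from $\Exp|\Alg(\Gr)|$ by at most $\epsilon n$.

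\paragraph{Nodes without a Twin.}
Join two such nodes if their distance in $\Gr$ is at most $2T$. This auxiliary graph has bounded degree, and the $R$-types colour it properly. The number of possible $R$-types is at most doubly exponential in $R$. Linial's algorithm~\cite{linial} thus reduces the number of colours to a constant, depending only on $d$ and $T$, in $O(\log^*R)$ rounds.

Now process the colours one at a time. Each node $u$ of the current colour takes the first seed that maximises the conditional expectation of $\sum_{v\in B(u,T)}y_v$, given the seeds fixed so far. This needs only information from $B(u,2T)$. No term $y_v$ depends on the seeds of two nodes of the same colour, so the conditional expectation of $\sum_vy_v$ does not decrease. When all seeds are fixed, we have property (b). For the other version of (b), we minimise instead.

The running time is $O(R)$. Apart from evaluating $\Alg$, the algorithm uses the identifiers only to compute types, so it is order-invariant if $\Alg$ is. \qed

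\section{Proof of the Thresholds}\label{sec:thresholds}

We first give the two algorithms of Theorem~\ref{thm:thresholds}, and then the two lower bounds.

\subsection{Algorithm for Matchings}

Let $\lambda\le2\sqrt q$. Fix $j\ge1$ and a small $\epsilon>0$, and apply Theorem~\ref{thm:twins} with $k=1$, $\gamma=d-2\sqrt q$, and $\ell=4j$. Let $\Gr'$ be the subgraph induced by the nodes without an $(R,\ell)$-twin. We run the usual augmenting-path algorithm~\cite{hk,no} on $\Gr'$.

Consider two paths in $\Gr'$ with at most $2j$ nodes and with the same sequence of $R$-types. If they intersect, their corresponding nodes are within distance $\ell$, so the paths are equal. By going through the finitely many sequences of types, we can therefore choose a maximal set of disjoint augmenting paths of length $2i-1$ in constant time, for any $i\le j$. We do this and augment for $i=1,\dotsc,j$ in turn.

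By Hopcroft and Karp~\cite{hk}, the resulting matching has size at least $\frac j{j+1}\nu(\Gr')$, where $\nu$ denotes the size of a maximum matching. We have $\nu(\Gr')\ge\nu(\Gr)-\epsilon n$, and $\nu(\Gr)\ge n/4$ because $\Gr$ is regular. The approximation ratio thus tends to $1$ as $j\to\infty$ and $\epsilon\to0$.

\begin{remark}\label{rem:eds}
The same algorithm works on $\Rf(k,\gamma,\delta)$ if $\delta$ is small enough. For $j=1$ it finds a maximal matching of $\Gr'$. Adding one edge at each node outside $\Gr'$ gives an edge dominating set of $\Gr$. A minimum edge dominating set has at least $n/4$ edges, and at least half as many edges as any matching. Hence the approximation ratio is at most $2+4\epsilon$.
\end{remark}

\subsection{Algorithm for Independent Sets}

Let $\lambda<\lambda^*$; we may assume that $\lambda\ge1$. As $\lambda^*\le d$, Theorem~\ref{thm:rare} applies with $\gamma=d-\lambda$.

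Let $w_j$ be the number of closed walks of length $j$ from the root of the $(d-2)$-regular tree, which is a single edge if $d=3$. This tree has spectral radius $\lambda^*-2$. Hence the numbers
\[
c_t=\sum_{j=0}^t\binom tj2^{t-j}w_j
\]
satisfy $c_t^{1/t}\to\lambda^*$ along even $t$. Fix an even $t\ge2$ with $c_t\ge6\lambda^t$, and set
\[
\alpha=\frac1{(d+1)d^t},\qquad r_0=r_0(\alpha),\qquad D=d^{t+2},\qquad R=r_0+D+1.
\]

\begin{lemma}\label{lem:loops}
If every node of $B(v,t)$ has an $(R,1)$-twin, then at least $c_t$ walks of length $t$ from $v$ end in the $r_0$-class of $v$.
\end{lemma}
\begin{proof}
The ball $B(v,t+1)$ has at most $D$ nodes, and its partition by $r$-types gets finer as $r$ grows. Hence there is an $r$ with $r_0\le r<r_0+D$ such that on this ball the $r$-type determines the $(r+1)$-type. In this proof, ``type'' means $r$-type.

Let $x\in B(v,t+1)$ have type $\sigma$, and let $y$ be its $i$th neighbour. Let $\sigma'$ be the type of $y$, and let $i'$ be the rank of $x$ among the neighbours of $y$. By the choice of $r$, the pair $(\sigma',i')$ depends only on $(\sigma,i)$; denote it by $(\sigma,i)^*$. If $x\in B(v,t)$, then $y\in B(v,t+1)$, and so $(\sigma',i')^*=(\sigma,i)$.

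Let $S$ be the set of types that occur in $B(v,t)$. For $\sigma,\sigma'\in S$, let $a(\sigma,\sigma')$ be the number of neighbours of type $\sigma'$ of a node of type $\sigma$ in $B(v,t)$. By the previous paragraph, the matrix $a$ is well defined and symmetric. By Lemma~\ref{lem:types}(c), every node of $B(v,t)$ has two neighbours of its own type. Thus $b=a-2I$ is a symmetric matrix of non-negative integers.

View $b$ as a multigraph on $S$, in which a diagonal entry counts half-loops, that is, arcs that are their own reverses. Let $\sigma_0$ be the type of $v$. A type within distance $t-1$ of $\sigma_0$ in this multigraph occurs in $B(v,t-1)$, so its degree is $d-2$. Therefore, for $j\le t$, the closed walks of length $j$ in the $(d-2)$-regular tree project injectively to closed walks at $\sigma_0$, and $b^j(\sigma_0,\sigma_0)\ge w_j$.

The number of walks of length $t$ from $v$ to a node of type $\sigma_0$ is $a^t(\sigma_0,\sigma_0)=(2I+b)^t(\sigma_0,\sigma_0)\ge c_t$. Since $r\ge r_0$, these walks end in the $r_0$-class of $v$.
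\end{proof}

Let $\zeta$ be the density of the nodes that have no $(R,1)$-twin. We claim that $\zeta\ge1/(2D)$. This is clear if all $r_0$-classes $W$ are singletons. Otherwise they all have density at most $\alpha$. Let $p(x)=x^t(1+x/\lambda)$. Then $p(A)\ge A^t$ entrywise, $p(x)\le2\lambda^t$ for $x\le\lambda$, and $p(x)\le(d+1)d^t$ for $x\le d$. Lemma~\ref{lem:loops} applies to at least a $1-\zeta D$ fraction of the nodes, so Lemma~\ref{lem:collision} gives
\[
(1-\zeta D)\,c_t\le\sum_W\ip{\one_W}{A^t\one_W}\le2\lambda^t+1\le c_t/2.
\]
This proves the claim.

The $R$-types properly colour the subgraph induced by the nodes without a twin. Going through the types, we find a maximal independent set of this subgraph in constant time. It has at least $n/(2D(d+1))$ nodes, so it is a constant-factor approximation.

\subsection{Expanding Lifts}

Both lower bounds start from a \emph{base graph} $\Kr$: a finite connected $d$-regular multigraph with at least two nodes. A loop now contributes $2$ to the degree and to the diagonal of the adjacency matrix. We give $\Kr$ an arbitrary orientation and port numbering, in which a loop occupies two ports. Lifts inherit both.

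Let $\widetilde\Kr$ be obtained as follows: delete the loops of $\Kr$, take the universal covering tree, and give each node of the tree the loops of its image. Let $\rho(\Kr)$ be the norm of the adjacency operator of $\widetilde\Kr$.

\begin{thm}\label{thm:lifts}
Let $\Kr$ be a base graph, let $\Alg$ be a local $\ID$-algorithm with finitely many possible outputs, and let $g,\delta,\epsilon>0$. There is a finite simple lift $\Gr$ of $\Kr$, together with an assignment of identifiers, such that
\begin{enumerate}
\item the girth of $\Gr$ is larger than $g$,
\item $\lambda_2(\Gr)\le\max\{\lambda_2(\Kr),\,\rho(\Kr)+\delta\}$, and
\item all but at most $\epsilon n$ of the edges that lie above loops of $\Kr$ join two nodes with the same output.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:lifts}. It remains to find suitable base graphs. For the rest of this section the inner product is the unnormalised one on $\ell^2$.

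We bound norms with the following identity. Take a bounded-degree forest with loops, and root each component. Give each non-loop edge $e$, with child $x_e$ and parent $y_e$, a weight $\omega_e$ from a finite set of positive numbers. Then
\begin{equation}\label{eq:charge}
\ip f{Af}=\sum_xc(x)f(x)^2-\sum_e\frac{\bigl(\omega_ef(x_e)-f(y_e)\bigr)^2}{\omega_e}.
\end{equation}
Here the \emph{charge} $c(x)$ is the sum of $2$ for each loop at $x$, of $\omega_e$ for the edge to the parent of $x$, and of $1/\omega_e$ for each edge to a child of $x$. As $A$ is non-negative, its norm is the supremum of $\ip f{Af}$ over unit vectors.

\subsection{Lower Bound for Independent Sets}

Let $d\ge5$, and write $\rho=2\sqrt{d-3}$. By Marcus, Spielman, and Srivastava~\cite{mss}, there are connected $(d-2)$-regular graphs $\Kr_0$ with $\lambda_2(\Kr_0)\le\rho$ and with an arbitrarily large number $m$ of nodes. Choose two nodes of $\Kr_0$, join them by two \emph{new} parallel edges, and put a loop at every other node. Call the result $\Kr$. We have added a $2$-regular multigraph, so $\lambda_2(\Kr)\le\rho+2=\lambda^*$. The purpose of the new edges is to make the following inequality strict.

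\begin{lemma}
We have $\rho(\Kr)<\lambda^*$.
\end{lemma}
\begin{proof}
Call an edge of $\widetilde\Kr$ \emph{old} or \emph{new} according to whether it lies above an edge of $\Kr_0$ or above a new edge. Call a node \emph{special} if it has no loop. Let $\kappa=\sqrt{d-3}-1/\sqrt{d-3}>0$. We use \eqref{eq:charge} with weight $\sqrt{d-3}$ on the old edges and weight $\omega=1+\kappa/2$ on the new edges.

The old edges charge a node $\rho$ if its parent edge is old, and $\rho-\kappa$ otherwise. Hence:
\begin{itemize}
\item a node with a loop has charge at most $\rho+2=\lambda^*$;
\item a special node with a new parent edge has charge $\rho-\kappa+\omega+1/\omega<\lambda^*$;
\item any other special node has charge at most $\rho+2/\omega<\lambda^*$.
\end{itemize}
It follows that for some $c>0$ and all $f$,
\[
\lambda^*\|f\|^2-\ip f{Af}\ge c\Bigl(\sum_{x\text{ special}}f(x)^2+\sum_e\bigl(\omega_ef(x_e)-f(y_e)\bigr)^2\Bigr).
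\]
Every node $v$ is joined to a special node $x$ by a path of fewer than $m$ edges. Thus $f(v)$ is a linear combination, with bounded coefficients, of $f(x)$ and of the differences $\omega_ef(x_e)-f(y_e)$ along this path. Each term is used by a bounded number of nodes $v$. By Cauchy--Schwarz, the right-hand side is at least $c'\|f\|^2$ for some $c'>0$.
\end{proof}

Given a local algorithm, apply Theorem~\ref{thm:lifts} with $\delta=\lambda^*-\rho(\Kr)$. We obtain a graph $\Gr\in\Ff(\lambda^*)$. Each node above a looped node of $\Kr$ is the tail of one edge above the loop. If the node is in the independent set, then the two ends of this edge have different outputs. Hence the algorithm selects at most $(2/m+\epsilon)n$ nodes, while the optimum is at least $n/(d+1)$. Since $m$ and $\epsilon$ are arbitrary, no constant ratio is possible on $\Ff(\lambda)$ for $\lambda\ge\lambda^*$.

If $d\in\{3,4\}$, then $\lambda^*=d$, and $\Ff(\lambda^*)$ contains all input graphs. The same argument applies to the base graph with two nodes, $d-2$ edges between them, and a loop at each node.

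\subsection{Lower Bound for Matchings}

\begin{lemma}\label{lem:base}
For every $\lambda>2\sqrt q$ there are an integer $m$ and a base graph $\Kr$ on $2m+2$ nodes such that $\lambda_2(\Kr)<\lambda$, $\rho(\Kr)<\lambda$, and some set $X$ of $m$ nodes meets all non-loop edges.
\end{lemma}
\begin{proof}
We may assume that $\lambda<d$. Choose an integer $D\ge1$ with $(2d+1)/D^2<\lambda-2\sqrt q$. We need two observations.

First, call a graph \emph{thin} if it is a forest with at most one loop in each component, and all degrees are at most $d$. A thin graph has norm at most $2\sqrt q$. To see this, root each component at its loop, if it has one, and use \eqref{eq:charge} with all weights equal to $\sqrt q$. A looped root has charge at most $2+(q-1)/\sqrt q\le2\sqrt q$, and the other charges are at most $2\sqrt q$ as well.

Second, we use a discrete form of the IMS localisation formula~\cite{cfks}. Let $S$ be a set of nodes in a $d$-regular multigraph. Set $\theta(x)=\frac\pi2\min\{\dist(x,S)/D,1\}$, and split $f$ into $f_0=f\sin\theta$ and $f_1=f\cos\theta$. Then $f_0$ vanishes on $S$, $f_1$ is supported within distance $D$ of $S$, and $\|f_0\|^2+\|f_1\|^2=\|f\|^2$. Moreover,
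\begin{equation}\label{eq:ims}
\ip f{Af}\le\ip{f_0}{Af_0}+\ip{f_1}{Af_1}+\frac{2d}{D^2}\|f\|^2,
\end{equation}
because the difference of the quadratic forms has the entries $A(x,y)\bigl(1-\cos(\theta(x)-\theta(y))\bigr)$, which lie between $0$ and $2A(x,y)/D^2$.

\emph{Construction.} Apply Theorem~\ref{thm:lifts}(a) and (b) to the base graph with two nodes and $d$ parallel edges. This gives a bipartite $d$-regular graph $\Kr_0$ with $\lambda_2(\Kr_0)\le2\sqrt q+1/D^2$ and with girth as large as we like. Let $X$ and $Y$ be its sides, each of size $m$. We take the girth to be at least $2D+4$, and so large that there are nodes $y_1,\dotsc,y_d\in Y$ at pairwise distance at least $2D+4$.

For each $i$, delete two edges $y_ix_i$ and $y_ix_i'$. In the remaining graph, the $3d$ \emph{marked} nodes $y_i,x_i,x_i'$ are at pairwise distance at least $2D+2$. Now put a loop at each $y_i$, add a node $z$ adjacent to all $x_i$, and add a node $z'$ adjacent to all $x_i'$. The result $\Kr$ is $d$-regular, and $X$ meets all its non-loop edges.

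\emph{The second eigenvalue.} Let $S$ consist of the marked nodes, $z$, and $z'$. The nodes within distance $D$ of $S$ induce a thin graph, so $\ip{f_1}{Af_1}\le2\sqrt q\,\|f_1\|^2$. Outside $S$ the graphs $\Kr$ and $\Kr_0$ agree. Hence $\ip{f_0}{Af_0}\le\lambda_2(\Kr_0)\|f_0\|^2$ whenever $\sum_xf_0(x)=0$. This is a single linear condition on $f$. By \eqref{eq:ims} and the Courant--Fischer theorem, $\lambda_2(\Kr)\le2\sqrt q+(2d+1)/D^2<\lambda$. In particular, $\Kr$ is connected.

\emph{The norm.} A non-backtracking walk from $y_i$ that avoids loops and has between $1$ and $2D+1$ steps cannot end at a marked node. Therefore the looped nodes of $\widetilde\Kr$ are at pairwise distance at least $2D+2$. Apply \eqref{eq:ims} in $\widetilde\Kr$, with $S$ the set of looped nodes. Both $f_0$ and $f_1$ are supported on thin induced subgraphs, so $\rho(\Kr)\le2\sqrt q+2d/D^2<\lambda$.
\end{proof}

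Let $\lambda>2\sqrt q$, and take $\Kr$ from Lemma~\ref{lem:base}. Given a local algorithm, Theorem~\ref{thm:lifts} with $\delta=\lambda-\rho(\Kr)$ yields a graph $\Gr\in\Ff(\lambda)$.

Consider an edge $(v,v')$ above a loop, and suppose that $v$ and $v'$ have the same output. If this edge were in the matching, then $v'$ would also select its own outgoing edge above the loop, which is impossible. Hence at most $\epsilon n$ edges of the matching lie above loops. All its other edges have an end above $X$, so its size is at most $\bigl(m/(2m+2)+\epsilon\bigr)n$.

On the other hand, a perfect matching in the bipartite double cover of $\Gr$ partitions the nodes of $\Gr$ into edges and cycles. All cycles are longer than $g$, so $\nu(\Gr)\ge(1-1/g)n/2$. Letting $g\to\infty$ and $\epsilon\to0$, we see that the approximation ratio is at least $1+1/m$, where $m$ depends only on $d$ and $\lambda$. This completes the proof of Theorem~\ref{thm:thresholds}, given Theorem~\ref{thm:lifts}.

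\section{Construction of Expanding Lifts}\label{sec:lifts}

In this section we prove Theorem~\ref{thm:lifts}. Let $E$ be the set of oriented edges of $\Kr$. Let $r\ge1$ be at least the running time of $\Alg$, with $2r+1\ge g$. Let $D=d^{r+1}$, which bounds the size of a radius-$r$ ball, and let $\eta=\epsilon/(dD)$.

Walks in $\Kr$ are words in the letters $E\cup E^{-1}$. For a word $w$, let $\bar w$ be the result of deleting all loops from $w$, viewed as an element of the free group $F$ on the non-loop edges.

\subsection{Ingredients}

We use three known results.

\paragraph{Homogeneous Cayley Graphs.}
G\"o\"os, Hirvonen, and Suomela~\cite[Theorem~3 and Section~5.3 of the arXiv version]{ghs} construct a finite group $H$, elements $h_e\in H$ for $e\in E$, a linear order on $H$, and a set of at least $(1-\eta)|H|$ \emph{good} elements, with the following properties. Here $h_w$ denotes the value of the word $w$.
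\begin{enumerate}[label=(H\arabic*)]
\item We have $h_w\ne1$ for every non-empty reduced word $w$ of length at most $2r+1$.
\item For words $w,w'$ of length at most $r$, the truth of $hh_w<hh_{w'}$ is the same for all good $h$.
\end{enumerate}

\paragraph{Short Cycles of Random Permutations.}
Take a fixed number of independent uniformly random permutations in $S_N$, and fix $L$. The probability that no non-empty reduced word of length at most $L$ in these permutations has a fixed point tends to a positive limit as $N\to\infty$. This follows from the joint Poisson limit for the numbers of short cycles~\cite[Theorem~11]{djpp}.

\paragraph{Strong Convergence.}
Let the same permutations act on the tuples of distinct elements of $\{1,\dotsc,N\}$ of a fixed length. Restrict the resulting permutation matrices to the functions with sum zero. Let $P$ be a fixed self-adjoint non-commutative polynomial in these matrices and their inverses, with matrix coefficients. Then, with probability tending to $1$, its norm is at most $\|P_F\|+\delta$, where $P_F$ is obtained by substituting the regular representation of the free group. This is due to Chen, Garza-Vargas, Tropp, and van Handel~\cite{cgtv}, and it extends a theorem of Bordenave and Collins~\cite{bc}. See also Cassidy~\cite[Theorem~1.10]{cassidy}; the scalar form stated there implies the form with matrix coefficients by a standard argument.

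\subsection{Proof of Theorem~\ref{thm:lifts}}

Let $X$ be the set of injective maps $x\colon H\to\{1,\dotsc,N\}$. The group $S_N$ acts on $X$ by permuting the values, and $H$ acts by $(xh)(h')=x(hh')$. We write both actions on the right. They commute, and the action of $H$ is free.

Let $\pi_e\in S_N$ be the identity if $e$ is a loop, and an independent uniformly random permutation otherwise. Then $\pi_w$ depends only on $\bar w$. The lift $\Gr$ has the node set $V(\Kr)\times X$. For each $e=(a,b)\in E$ and each $x\in X$ it has an edge
\[
(a,x)\longrightarrow(b,\,x\pi_eh_e).
\]
For large $N$ we fix permutations that satisfy both of the probabilistic statements above: the first with $L=(2r+1)|H|$, and the second with the polynomial $P$ defined below.

\paragraph{Girth.}
For every word $w$ of length at most $2r+1$ and every $x\in X$,
\begin{equation}\label{eq:free}
x\pi_w\in xH\implies\bar w=1.
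\end{equation}
Indeed, if $x\pi_w\in xH$, then $\pi_w$ permutes the $|H|$ values of $x$. So $\pi_w^j$ has a fixed point for some $1\le j\le|H|$. By the choice of the permutations we have $\bar w^j=1$, and $F$ is torsion-free.

A cycle of length at most $2r+1$ in $\Gr$ would give a non-empty reduced word $w$ with $x\pi_wh_w=x$. By \eqref{eq:free} we would have $\pi_w=1$ and hence $h_w=1$, contrary to (H1). Thus $\Gr$ is simple and has girth larger than $2r+1$.

\paragraph{Spectrum.}
The functions that are constant on each fibre $\{a\}\times X$ account for the eigenvalues of $\Kr$. Every other eigenvalue has an eigenfunction $f$ with sum zero on each fibre.

Consider the graph on $V(\Kr)\times H\times X$ with the edges $(a,h,x)\to(b,hh_e,x\pi_e)$. The map $(a,h,x)\mapsto(a,xh)$ is a covering map onto $\Gr$. Hence $f(a,xh)$ is an eigenfunction of this graph with the same eigenvalue, and its sum over $x$ is zero for each $(a,h)$. On such functions the adjacency operator is a polynomial $P$ in the restricted permutation matrices. Its coefficients are matrices indexed by $V(\Kr)\times H$, and they do not depend on $N$. So the eigenvalue is at most $\|P_F\|+\delta$.

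Now $P_F$ is the adjacency operator of the graph on $V(\Kr)\times H\times F$ with the edges $(a,h,u)\to(b,hh_e,u\bar e)$. Forgetting $h$ is a covering map onto a disjoint union of copies of $\widetilde\Kr$. If we replace a function by its $\ell^2$-norms over the fibres of this map, its norm is preserved, and by Cauchy--Schwarz its quadratic form does not decrease. Therefore $\|P_F\|\le\rho(\Kr)$, which proves (b).

\paragraph{Linear Order.}
A \emph{block} is a set of the form $\{a\}\times xH$. An edge above a loop has both ends in the same block. Choose a representative $x_0$ in each $H$-orbit of $X$, and define the \emph{position} $\pos(x_0h)=h$. Order the nodes of each block by their positions, using the order of $H$.

Let $v=(a,x)$. The ball $B(v,r)$ is a tree whose nodes $v\cdot w$ are indexed by the reduced walks $w$ from $a$ of length at most $r$. The node $v\cdot w$ has second coordinate $x\pi_wh_w$. Its block depends only on $w$ and on the block of $v$, and its position is $\pos(x\pi_w)\,h_w$.

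Call $v$ \emph{good} if $\pos(x\pi_w)$ is good for all these walks $w$. For a uniformly random $x$, each $\pos(x\pi_w)$ is uniform on $H$. Hence at most $\eta Dn$ nodes are not good.

If $v\cdot w$ and $v\cdot w'$ lie in the same block, then $\pi_w=\pi_{w'}$, by \eqref{eq:free} applied to $w(w')^{-1}$. Their positions are then $hh_w$ and $hh_{w'}$ for a common $h$, and $h$ is good if $v$ is. By (H2), their relative order is the same for all good nodes $v$ of a given block.

\paragraph{Identifiers.}
Give each block a private pool of $M$ identifiers, where the constant $M$ is chosen below. The block will use $|H|$ of them, in increasing order of position.

For a block $\beta$, let $\Gamma(\beta)$ be the set of the at most $D$ blocks that meet $B(v,r)$ for $v\in\beta$. By the above, the output of a good node $v\in\beta$ is determined by $\beta$ and by the \emph{sets} of identifiers that $v$ sees in the blocks of $\Gamma(\beta)$. The sizes of these sets are at most $D$ and do not depend on $v$. So, if $\beta$ contains a good node, $\Alg$ defines a finite colouring of the tuples of subsets of these sizes, with one subset from each pool of $\Gamma(\beta)$.

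By the product Ramsey theorem~\cite{grs}, for every $M'$ there is an $M''\ge M'$ such that pools of size at least $M''$ can be shrunk to size $M'$ so that this colouring becomes constant. The number $M''$ depends only on $M'$, $D$, and the number of possible outputs. Further shrinking keeps the colouring constant.

Each set $\Gamma(\beta)$ meets $\Gamma(\beta')$ for at most $D^2$ blocks $\beta'$. We can therefore partition the blocks into $D^2+1$ groups so that the sets $\Gamma(\beta)$ within a group are disjoint. We shrink the pools for one group at a time. If $M$ is obtained from $|H|$ by $D^2+1$ iterations of $M'\mapsto M''$, then at least $|H|$ identifiers remain in every pool.

With these identifiers, all good nodes of a block have the same output. At most $d\eta Dn=\epsilon n$ edges have an end that is not good, which proves (c). Finally, $M$ does not depend on $N$, so all identifiers are at most $Mn\le s(n)$ when $N$ is large. \qed

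\begin{thebibliography}{99}\small

\bibitem{agv} M. Ab\'ert, Y. Glasner, and B. Vir\'ag. The measurable Kesten theorem. \emph{Annals of Probability} 44(3), 2016.

\bibitem{be} \'E. Bamas and L. Esperet. Local approximation of the maximum cut in regular graphs. arXiv:1902.04899, 2019.

\bibitem{bc} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Annals of Mathematics} 190(3), 2019.

\bibitem{bkmss} T. Boudier, F. Kuhn, A. Modanese, R. Stimpert, and J. Suomela. Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.

\bibitem{cassidy} E. Cassidy. Random permutations acting on $k$-tuples have near-optimal spectral gap for $k=\mathrm{poly}(n)$. arXiv:2412.13941, 2024.

\bibitem{cgtv} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

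\bibitem{cfks} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.

\bibitem{chw} A. Czygrinow, M. Ha\'n\'ckowiak, and W. Wawrzyniak. Fast distributed approximations in planar graphs. In \emph{Proc.\ DISC}, 2008.

\bibitem{djpp} I. Dumitriu, T. Johnson, S. Pal, and E. Paquette. Functional limit theorems for random regular graphs. \emph{Probability Theory and Related Fields} 156, 2013. arXiv:1109.4094.

\bibitem{fgks} P. Fraigniaud, M. G\"o\"os, A. Korman, and J. Suomela. What can be decided locally without identifiers? In \emph{Proc.\ PODC}, 2013.

\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS} 195(910), 2008.

\bibitem{ghk} M. Ghaffari, D. G. Harris, and F. Kuhn. On derandomizing local distributed algorithms. In \emph{Proc.\ FOCS}, 2018.

\bibitem{ghs} M. G\"o\"os, J. Hirvonen, and J. Suomela. Lower bounds for local approximation. \emph{Journal of the ACM} 60(5), 2013. arXiv:1201.6675.

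\bibitem{grs} R. L. Graham, B. L. Rothschild, and J. H. Spencer. \emph{Ramsey Theory}. Wiley, 2nd edition, 1990.

\bibitem{hhrs} H. Hasemann, J. Hirvonen, J. Rybicki, and J. Suomela. Deterministic local algorithms, unique identifiers, and fractional graph colouring. \emph{Theoretical Computer Science} 610, 2016.

\bibitem{hendrickx} J. M. Hendrickx. Views in a graph: to which depth must equality be checked? \emph{IEEE Transactions on Parallel and Distributed Systems} 25(7), 2014.

\bibitem{hk} J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM Journal on Computing} 2(4), 1973.

\bibitem{lw} C. Lenzen and R. Wattenhofer. Leveraging Linial's locality limit. In \emph{Proc.\ DISC}, 2008.

\bibitem{linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing} 21(1), 1992.

\bibitem{lps} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8(3), 1988.

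\bibitem{lp} R. Lyons and Y. Peres. Cycle density in infinite Ramanujan graphs. \emph{Annals of Probability} 43(6), 2015.

\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics} 182(1), 2015.

\bibitem{ns} M. Naor and L. Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing} 24(6), 1995.

\bibitem{no} H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In \emph{Proc.\ FOCS}, 2008.

\bibitem{eds} J. Suomela. Distributed algorithms for edge dominating sets. In \emph{Proc.\ PODC}, 2010.

\end{thebibliography}

\end{document}
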